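\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{itheorem}{Summary Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lrn}{Lrn}
\DeclareMathOperator{\Est}{Est}
\DeclareMathOperator{\Tol}{Tol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\title{Distance Estimation and Tolerant Closeness Testing\\ Are Nearly as Hard as Learning, in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The problems of estimating the distance between two unknown discrete distributions, and of testing tolerantly whether they are close, are compared with learning under an arbitrary norm, or equivalently an arbitrary integral probability metric. All bounds are worst-case over the distributions.

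Suppose that $L$ samples are too few to learn to distance $C\epsilon$, where $C$ is an absolute constant. Then estimating the distance to within $\pm\epsilon$ requires $L/\ln^3L$ samples. Distinguishing distance at most $\epsilon/\alpha$ from distance at least $\epsilon$ requires $Le^{-2\sqrt{\ln\alpha\ln L}}/(8\ln^4L)$ samples. Neither bound depends on the support size. The exponent $3$ is optimal, and so is the constant $2$ for every fixed $\alpha>1$. The metrics that save the most over learning lie very close to $\ell_2$, and they save more than $\ell_1$ does.

When the learning error decays like $m^{-r}$ for a fixed $r<\frac12$, distance estimation gains at most one logarithm in the sample size, and every symmetric norm with such a rate attains this gain. In particular, for fixed $1<p<2$ and unrestricted support size, estimating $\ell_p$ distance takes $\Theta(n^*/\ln n^*)$ samples, where $n^*=\epsilon^{-p/(p-1)}$.
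\end{abstract}

\section{Introduction}
Given samples from two distributions, how can we tell how far apart they are? One method always works: learn both, then measure the distance between the estimates. This paper asks when there is a substantially cheaper method.

If we only need to tell ``equal'' from ``far'', there often is one. Under $\ell_1$ distance on $n$ elements, at constant accuracy, learning takes $\Theta(n)$ samples, while testing uniformity takes $\Theta(\sqrt n)$ \cite{Pan} and testing equality of two unknown distributions takes $\Theta(n^{2/3})$ \cite{CDVV}. Waggoner \cite{Wag} carried this comparison to $\ell_p$ metrics. For $1<p\le2$ and large supports, learning takes $\Theta(n^*)$ samples and uniformity testing takes $\Theta(\sqrt{n^*})$, where $n^*=\epsilon^{-p/(p-1)}$ plays the part of an apparent support size. He proposed extending the study to other metrics, and asked how much of the picture is already visible in $\ell_1$.

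Such testers may reject as soon as the distributions differ at all. Usually one wants to estimate the distance, or at least to accept distributions that are close. Under $\ell_1$ this removes almost all of the saving: Valiant and Valiant \cite{VV} showed that the cost becomes $\Theta(n/\ln n)$. One might hope that a different metric offers a better bargain.

We show that no norm does much better, and we determine the largest possible saving. It is $(\ln L)^{3+o(1)}$ for additive estimation, and $\exp\big((2+o(1))\sqrt{\ln\alpha\ln L}\big)$ for testing with a fixed tolerance ratio $\alpha$, where $L$ is the cost of learning.

\subsection{Motivations for General Norms}
The first motivation is the choice of metric. Earth mover's distance, maximum mean discrepancy, and the distances defined by classes of neural networks all come from norms. They are often chosen because they can be measured from few samples. Our results say that, in the worst case over distributions, a norm is cheap to measure essentially only when it is cheap to learn in.

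The second motivation is to find the common cause of several known lower bounds. Estimation is known to be nearly as hard as learning for $\ell_1$ \cite{VV,JHW}, for Wasserstein distances \cite{NR}, and for certain smoothness classes \cite{Liang}. Each proof uses the particular structure of its metric. Ours uses only the triangle inequality, homogeneity, and bounded diameter.

The third is to learn whether $\ell_1$ is the extreme case. Its gain of one logarithm recurs in many estimation problems, so it is a natural guess for the universal limit. The guess is right for polynomial learning rates slower than $m^{-1/2}$, and wrong in general.

\subsection{Organization}
Section~\ref{s:summary} defines the problems and describes the results. Sections~\ref{s:est}, \ref{s:tol} and~\ref{s:learn} treat distance estimation, tolerant testing, and learning. Section~\ref{s:prior} discusses prior work and open questions. Short proofs appear in the body, and the others are given in full in the appendix.

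\section{Summary and Key Themes}\label{s:summary}
Distributions on $\{1,\dots,n\}$ are vectors in $\R^n$, and $e_i$ is the point mass at $i$. A \emph{metric} will mean $\|A-B\|$ for a seminorm on $\R^n$ such that
\[ \|e_i\|\le1\ \text{ for all } i,\qquad \|e_i-e_j\|\ge1\ \text{ for some } i,j. \]
This is only a normalization. It holds for every $\ell_p$ norm. It also holds for every integral probability metric $\sup_{f\in\mathcal F}|\E_Af-\E_Bf|$ scaled to diameter one, after each $f$ is replaced by $f-f(1)$.

The algorithm knows the metric, receives $m$ independent samples from each unknown distribution, and must succeed with probability at least $\frac23$ on every input.

\smallskip\noindent\textbf{Learning:} Output $\hat A$ with $\|\hat A-A\|\le\epsilon$.

\smallskip\noindent\textbf{Distance estimation:} With $A$ and $B$ both unknown, output $\|A-B\|$ to within $\pm\epsilon$.

\smallskip\noindent\textbf{$\alpha$-tolerant testing} ($\alpha>1$): With $A$ and $B$ both unknown, output ``close'' if $\|A-B\|\le\epsilon/\alpha$ and ``far'' if $\|A-B\|\ge\epsilon$.

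\smallskip
Write $\Lrn(m)$, $\Est(m)$ and $\Tol_\alpha(m)$ for the infimum of the $\epsilon$ achievable with $m$ samples. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

\begin{itheorem}\label{sum:main}
For every metric and every integer $L\ge3$, if $L$ samples do not suffice to learn to distance $C\epsilon$, then:
\begin{enumerate}
\item distance estimation to within $\pm\epsilon$ requires at least $L/\ln^3L$ samples;
\item $\alpha$-tolerant testing at distance $\epsilon$ requires at least $Le^{-2\sqrt{\ln\alpha\ln L}}/(8\ln^4L)$ samples.
\end{enumerate}
The exponent $3$ cannot be lowered. For no fixed $\alpha>1$ can the constant $2$ be lowered.
\end{itheorem}

The link between the problems is the worst-case Rademacher average
\[ R(N)=\max_{x_1,\dots,x_N}\frac1N\E\Big\|\sum_{j=1}^N\sigma_jx_j\Big\|,\qquad \Phi(N)=\sqrt N\,R(N). \]
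Here and below, the $x_j$ are point masses, with repetitions allowed, and the $\sigma_j$ are independent uniform signs. Non-integer arguments of $R$ are rounded down. The learning error is $\Theta(R(m))$ in every metric (Theorem~\ref{t:learn}). Table~\ref{tab} lists the results for estimation.

\begin{table}[ht]
\centering\small\renewcommand{\arraystretch}{1.9}
\begin{tabular}{p{5.6cm}|c|c}
metric & learning & distance estimation\\\hline
any & $R(m)$ & between $R(m\ln^3m)$ and $R(m)$\\
symmetric, with $R(j)=\Theta(j^{-r})$ for $j\le m\ln m$ and fixed $0\le r<\frac12$ & $m^{-r}$ & $(m\ln m)^{-r}$\\
$\ell_p$, fixed $1<p<2$, $n\ge m\ln m$ & $m^{-(p-1)/p}$ & $(m\ln m)^{-(p-1)/p}$\\
$\ell_p$, $\frac32\le p<2$, $m\ge n\ln n$ & $\dfrac{n^{1/p-1/2}}{\sqrt m}$ & $\dfrac1{\sqrt m}+\dfrac{(2-p)\,n^{1/p-1/2}}{\sqrt{m\ln n}}$
\end{tabular}
\caption{\textbf{Results summary.} Optimal error with $m$ samples, up to constant factors. The constants are absolute in the first and last rows.}\label{tab}
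\end{table}

\subsection{One logarithm for polynomial rates}
A norm is \emph{symmetric} if it is unchanged by permuting coordinates and changing their signs. We scale such norms so that $\|e_i\|=1$.

\begin{itheorem}
Fix $0\le r<\frac12$, and suppose that $\Lrn(j)=\Theta(j^{-r})$ for $j\le m\ln m$. Then $\Est(m)=\Omega((m\ln m)^{-r})$. If the norm is symmetric, this bound is tight.
\end{itheorem}

For $\ell_p$ with $1\le p\le2$, H\"older's inequality gives $\Phi(j)\le j^{1/p-1/2}$, with equality when $j\le n$. So for fixed $1<p<2$ and unrestricted $n$, distance estimation takes $\Theta(n^*/\ln n^*)$ samples. The apparent support size of \cite{Wag} therefore governs this problem too, including the logarithm.

\subsection{The extreme metrics are close to $\ell_2$}
Compare two ways of perturbing a distribution with random signs: many small changes, or a few larger changes with the same sum of squares. Samples can reveal the sum of squares. When all changes are well below the sampling noise, the two kinds can be made indistinguishable.

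The $\ell_2$ norm gives both kinds the same size. But in $\ell_2$ the function $\Phi$ is constant, and learning is as cheap as estimating the bias of a coin. Whenever learning is more expensive, $\Phi$ must grow. The norm then separates dense perturbations from sparse ones at some scale, and this yields a hard instance.

To make all such instances as weak as possible, a norm should spread the growth of $\Phi$ over many scales. Thus $\ell_p$ with $2-p=\Theta(\ln\ln m/\ln m)$ is nearly extremal for estimation, and an Orlicz norm with $\Phi(N)\approx e^{\sqrt{\ln\alpha\ln N}}$ is nearly extremal for tolerant testing.

\section{Distance Estimation}\label{s:est}
\subsection{Lower Bounds}
The main inequality says that a good estimator limits the growth of $\Phi$.

\begin{theorem}\label{t:master}
For every metric and all integers $m\ge1$, $N\ge2$, $k\ge1$,
\[ \Phi(N)\le C\,\Phi\big(\lceil N/4^k\rceil\big)+C\big(\sqrt N+k\sqrt{m\ln N}\big)\Est(m). \]
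\end{theorem}

The proof begins with a random sum $\sum_jY_jx_j$ and thins it $k$ times. Each time it keeps a quarter of the terms and doubles them. Losing a constant factor at each step would be too costly, so we need an additive bound on the change in expected norm.

This is possible when $Y_j$ has a cubic tail. Each thinning step then decomposes exactly into changes at different scales, and each change is invisible under sampling noise at its own scale. A change that is invisible to the samples can move the distance only by about the error of the estimator.

\begin{corollary}\label{c:est}
For every metric:
\begin{enumerate}
\item $\Est(m)\ge cR(L)\big/\big(1+\sqrt{m\ln^3L/L}\big)$ for all integers $m\ge1$ and $L\ge2$.
\item Let $m\ge3$ and $0\le r<\frac12$. If $c_1j^{-r}\le R(j)\le c_2j^{-r}$ for all $j\le m\ln m$, then $\Est(m)\ge c_3(m\ln m)^{-r}$, where $c_3>0$ depends only on $c_1,c_2,r$.
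\end{enumerate}
\end{corollary}
\begin{proof}
An additive constant in Theorem~\ref{t:master} can be absorbed into the last term, because $\Est(m)\ge c/\sqrt m$ (Lemma~\ref{l:coin}). For the first claim take $N=L$ and $k=\lceil\log_4L\rceil$, and use $\Phi(1)\le1$.

For the second take $N=\lfloor m\ln m\rfloor$. We have $\Phi(\lceil N/4^k\rceil)\le c_2(N/4^k)^{1/2-r}+c_2$. So a sufficiently large $k=k(c_1,c_2,r)$ makes the first term on the right at most $\frac12\Phi(N)$ plus a constant.
\end{proof}

Since $\Lrn(L)\le6R(L)$, the first claim proves part 1 of Summary Theorem~\ref{sum:main}.

\subsection{Upper Bounds}
Every symmetric norm gains one logarithm, apart from an almost parametric error term.

\begin{theorem}\label{t:sym}
For every $\gamma>0$ there is a $C_\gamma$ such that, for every $n$, every symmetric norm on $\R^n$, and every $m\ge3$,
\[ \Est(m)\le C_\gamma\big(R(m\ln m)+m^{\gamma-1/2}\big). \]
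\end{theorem}

A symmetric norm of $z$ is determined by the sums $\sum_i(|z_i|-t)_+$ for $t\ge0$. We smooth these functions in the coordinates $\sqrt{A_i},\sqrt{B_i}$ at scale about $(m\ln m)^{-1/2}$. The smoothed versions have unbiased estimators of moderate variance.

Near $p=2$ there is a further gain, because $|x|^p$ is almost a polynomial. Algorithm~\ref{a:lp} exploits this. A \emph{batch} consists of a $\mathrm{Poisson}(m)$ number of samples from each of $A$ and $B$, and $X_i,X_i'$ are the two counts of element $i$. The constant $c_p$ is defined by $|x|^p=c_p\int_0^\infty(1-\cos\omega x)\,\omega^{-1-p}d\omega$.

\begin{algorithm}[ht]
\caption{Distance Estimator for $\ell_p$}\label{a:lp}
\begin{algorithmic}
\State From one batch, set $w_i=C\big((X_i+X_i')/m+1/n\big)$.
\State Set $b_i=1+\frac1{10}\ln n$ if $w_i\le n^{-1/2}$, and $b_i=1$ otherwise. Set $\Omega_i=\sqrt{mb_i/w_i}$.
\State From a second batch, compute
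\State \quad $T=\sum_ic_p\int_0^{\Omega_i}\big(1-\mathrm{Re}\big[(1+\ii\omega/m)^{X_i}(1-\ii\omega/m)^{X_i'}\big]\big)\,\omega^{-1-p}d\omega$.
\State Output $\max\{T,0\}^{1/p}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:lp}
For $\ell_p$ with $\frac32\le p<2$, $n\ge2$ and $m\ge n\ln n$, with constants independent of $p$,
\[ \Est(m)=\Theta\left(\frac1{\sqrt m}+\frac{(2-p)\,n^{1/p-1/2}}{\sqrt{m\ln n}}\right). \]
\end{theorem}

This shows that the exponent $3$ is optimal. For large $m$, take $n=\lfloor\sqrt m\rfloor$ and choose $p$ so that $n^{1/p-1/2}=\ln^2m$. Then $\Est(m)=O(\sqrt{\ln m}\,\ln\ln m/\sqrt m)$. Fix $0<\gamma<3$ and let $L=\lfloor m(\ln m)^{3-\gamma}\rfloor$. Theorem~\ref{t:learn} and Lemma~\ref{l:R} give
\[ \Lrn(L)\ge c\,\Phi(n)/\sqrt L\ge c(\ln m)^{(1+\gamma)/2}/\sqrt m, \]
so $\Est(m)=o(\Lrn(L))$.

\section{Tolerant Testing}\label{s:tol}
\subsection{Lower Bounds}
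\begin{theorem}\label{t:tol}
For every metric, every $\alpha>1$ and every integer $L\ge3$,
\[ 1\le m\le\frac{L\,e^{-2\sqrt{\ln\alpha\ln L}}}{8\ln^4L}\qquad\text{implies}\qquad\Tol_\alpha(m)\ge cR(L). \]
\end{theorem}

This is part 2 of Summary Theorem~\ref{sum:main}. The proof uses a Gaussian version of $\Phi$. If that function grows by slightly more than a factor $\alpha$ between $M$ and $N$, then a far instance on $N$ points can be disguised as a close instance on about $M$ points. The disguise weakens the lower bound by about $N/M$. A pigeonhole argument finds a pair $M,N$ for which this loss is affordable.

\subsection{Upper Bounds}
\begin{theorem}\label{t:orlicz}
Fix $\alpha>1$ and $0<\gamma<2$. There is a sequence of symmetric norms, one for each large $m$, such that
\[ \Tol_\alpha(m)=o(\Lrn(L))\qquad\text{for}\qquad L=\big\lfloor m\,e^{(2-\gamma)\sqrt{\ln\alpha\ln m}}\big\rfloor. \]
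\end{theorem}

Here $\ln L\sim\ln m$, so the constant $2$ in Theorem~\ref{t:tol} is optimal. The unit ball of the norm has the form $\sum_iz_i^2f(|z_i|)\le1$, with $f$ slowly varying. The tester uses one batch to approximate the weights $f(|z_i|)$. It then estimates a weighted $\ell_2$ distance by counting weighted collisions. We choose $f$ so that the coordinates whose weights are badly underestimated contribute little to the norm.

\section{Distribution Learning}\label{s:learn}
The following fact is folklore. We include a proof because it is what makes $R$ the right benchmark.

\begin{theorem}\label{t:learn}
For every metric, $cR(m)\le\Lrn(m)\le6R(m)$ and $\Est(m)\le12R(m)$.
\end{theorem}
\begin{proof}
By symmetrization, the empirical distribution satisfies $\E\|\hat A-A\|\le2R(m)$. Markov's inequality gives both upper bounds, the second for the estimate $\|\hat A-\hat B\|$.

For the lower bound, Lemma~\ref{l:coin} lets us assume $R(m)\ge C/\sqrt m$ for a large $C$. In particular $m\ge2$. Let $x_1,\dots,x_m$ attain $R(m)$, and put
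\[ A=\frac1m\sum_j\Big(\frac{x_j+e_1}2+\sigma_j\frac{x_j-e_1}2\Big). \]
A sample from $A$ is generated by picking $j$ uniformly. Reveal the picked indices and their signs to the learner. Let $I$ be the set of other indices, and let $W=\frac1{2m}\|\sum_{j\in I}\sigma_j(x_j-e_1)\|$.

Each index lies in $I$ with the same probability, which is at least $\frac14$. So Jensen's inequality gives $\E W\ge(R(m)-m^{-1/2})/8$. Changing one sign or one picked index changes $W$ by at most $2/m$, so $\Var W=O(1/m)$ by the Efron--Stein inequality. Hence $W\ge R(m)/16$ with probability at least $0.9$.

Flipping all signs in $I$ moves $A$ by $2W$, and changes neither $W$ nor the learner's view. The error is therefore at least $R(m)/16$ with probability at least $0.45$.
\end{proof}

\section{Prior and Future Work}\label{s:prior}
\subsection{Discussion of Prior Work}
The closest earlier results concern particular metrics. For $\ell_1$, distance estimation was resolved by Valiant and Valiant \cite{VV} and by Jiao, Han and Weissman \cite{JHW}. For Wasserstein distances in dimension $d$, Niles-Weed and Rigollet \cite{NR} proved a lower bound of order $(m\ln m)^{-1/d}$. Liang \cite{Liang} showed that certain metrics defined by smoothness classes are as hard to estimate as to learn under, up to logarithms. The upper bound by Rademacher averages is due to Sriperumbudur et al.\ \cite{SFGSL}. A gain of one logarithm for the power sums of a single distribution appears in \cite{JVHW}.

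Corollary~\ref{c:est} recovers the bound $(m\ln m)^{-1/d}$ for earth mover's distance on a fine grid in dimension $d\ge3$. Several of the earlier lower bounds hold even when one distribution is known. Ours are proved only for two unknown distributions.

Daskalakis, Kamath and Wright \cite{DKW} classified tolerant testing for a list of standard distances. Canonne, Jain, Kamath and Li \cite{CJKL} found the tradeoff between tolerance and samples in $\ell_1$, up to a logarithm. Kania et al.\ \cite{KMWB} study this tradeoff for $\ell_p$ norms in Gaussian models. For metrics defined by Boolean functions, Bun, Desai and Ferreira Pinto \cite{BDF} relate non-tolerant identity testing to Rademacher complexity, up to a quadratic gap.

For a Boolean class, lower bounds on tolerant testing follow from the $\ell_1$ case by restricting to a shattered set. That argument does not extend directly to general norms. Shattering with a margin bounds the norm from below by a multiple of $\ell_1$, but it does not keep the close instances close.

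Several of our tools have precedents. Indistinguishable priors and trigonometric approximation for norm estimation go back to Lepski, Nemirovski and Spokoiny \cite{LNS}; see also \cite{CL}. We match characteristic functions on an interval instead of moments, and Lemma~\ref{l:strip} is a dual form of classical approximation in a strip \cite{Ach}. Theorem~\ref{t:sym} is in the spirit of local moment matching \cite{HJW}. Lemma~\ref{l:poisson} is the standard Poisson chaos identity \cite{LP}. Studying a norm through the growth of its random sums comes from the theory of type \cite{MP}. The parts we believe to be new are the thinning argument, the resulting bounds for all norms, and the extremal examples.

\subsection{Future Work}
For distance estimation, a factor $(\ln\ln L)^2$ separates the universal limit $\ln^3L$ from the saving of the $\ell_p$ example. It would be good to remove it, and to extend the sharp bounds to a known reference distribution.

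A broader question is which norms gain any unbounded factor over learning. Theorem~\ref{t:sym} gives a sufficient condition, but we have no characterization. Finally, our bounds are worst-case, and they leave open how much can be saved near a given pair of distributions.

\appendix
\section{Preliminaries}
The $g_j$ are independent standard Gaussians. We fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

If the $Y_j$ are independent and symmetric, then conditioning on their signs and applying Jensen's inequality gives
\begin{equation}\label{e:jensen}
\E\Big\|\sum_jY_jx_j\Big\|\ge\E\Big\|\sum_j\sigma_j(\E|Y_j|)\,x_j\Big\|.
\end{equation}

Our algorithms use at most three batches. These can be simulated from $Cm$ samples, except with probability $0.01$. Constant factors in $m$ do not affect any of our upper bounds.

\subsection{Useful Facts}
\begin{lemma}\label{l:R}
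For $M\le N$ we have $MR(M)\le NR(N)$, $R(N)\le R(M)$, and $\Phi(M)\le3\Phi(N)$.
\end{lemma}
\begin{proof}
Adding independent centered terms cannot decrease an expected norm, which gives the first claim. An average of $N$ vectors is the mean of the averages over its $M$-subsets, which gives the second.

For the third, repeat each of $M$ optimal points $t=\lfloor N/M\rfloor\ge N/(2M)$ times. A sum of $t$ signs has expected absolute value at least $\sqrt{t/3}$. So \eqref{e:jensen} and the first claim give $NR(N)\ge\sqrt{t/3}\,MR(M)$.
\end{proof}

\begin{lemma}\label{l:coin}
If $m$ samples suffice for $\alpha$-tolerant testing at $\epsilon$, then they suffice at every $\epsilon'>\epsilon$. Each of $\Lrn(m)$, $\Est(m)$ and $\Tol_\alpha(m)$ is at least $c/\sqrt m$.
\end{lemma}
\begin{proof}
Replacing each sample by the element $1$ with probability $1-\epsilon/\epsilon'$ multiplies $A-B$ by $\epsilon/\epsilon'$. This proves the first claim.

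For the second, choose $i,j$ with $\|e_i-e_j\|\ge1$. Let $B=(e_i+e_j)/2$ and $A=B+(e_i-e_j)/(10\sqrt m)$. The chi-squared divergence of $A$ from $B$ is $0.04/m$, so the laws of $m$ samples are at total variation distance less than $\frac13$. Yet $\|A-B\|\ge1/(10\sqrt m)$.
\end{proof}

\begin{lemma}\label{l:poisson}
Let $F$ be an entire function on $\mathbb C^2$ of exponential type. Let $X,X'$ be independent Poisson variables with means $\lambda,\lambda'$. Then $\hat F=(1+\partial_1)^X(1+\partial_2)^{X'}F(0,0)$ has mean $F(\lambda,\lambda')$ and variance
\[ \sum_{j+k\ge1}\frac{\lambda^j\lambda'^k}{j!\,k!}\,\big|\partial_1^j\partial_2^kF(\lambda,\lambda')\big|^2. \]
\end{lemma}
\begin{proof}
For $F(w,w')=e^{uw+u'w'}$ we have $\hat F=(1+u)^X(1+u')^{X'}$. The identities
\[ \E(1+u)^X=e^{\lambda u},\qquad\E(1+u)^X(1+\bar v)^X=e^{\lambda u}e^{\lambda\bar v}\sum_j\frac{(\lambda u\bar v)^j}{j!} \]
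give the mean, and the polarized form of the variance formula, for such exponentials. By the Borel transform, every $F$ of exponential type is an integral of exponentials against a finite complex measure of compact support. Integrating proves the lemma.
\end{proof}

\section{Distance Estimation}
\subsection{Lower Bounds (necessary)}
Call two real random variables \emph{twins} if they are symmetric, have finite fourth moments, and have characteristic functions that agree on $[-1,1]$. Twins have equal second moments and equal fourth moments.

\begin{lemma}\label{l:strip}
Let $\xi,\xi'$ be twins and let $b\ge1$. If $f$ is entire and $|f(z)|\le M$ for $|\mathrm{Im}\,z|\le b$, then $|\E f(\xi)-\E f(\xi')|\le4M(1+b)e^{-b}$.
\end{lemma}
\begin{proof}
Put $u(x)=f(x+\ii b)+f(x-\ii b)$. The Poisson formula for a strip says that $f=u*S$ on $\R$, where
\[ S(x)=\frac1{4b\cosh(\pi x/2b)},\qquad\hat S(t)=\frac1{2\cosh bt}. \]
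On $[0,1]$, replace $\hat S$ by its tangent line at $1$, and extend the result evenly. The new function is convex and decreases to zero on $[0,\infty)$. By P\'olya's criterion it is the Fourier transform of a nonnegative measure $K$, whose mass is $\hat S(1)+|\hat S'(1)|\le(1+b)e^{-b}$.

Let $\kappa$ be the difference of the laws of $\xi$ and $\xi'$. Since $\hat\kappa=0$ on $[-1,1]$, we have $\kappa*S=\kappa*K$. Therefore
\[ \Big|\int f\,d\kappa\Big|=\Big|\int u\,d(\kappa*K)\Big|\le2M\cdot2\cdot(1+b)e^{-b}.\qedhere \]
\end{proof}

The next lemma turns twins into hard instances.

\begin{lemma}\label{l:hide}
There is an absolute constant $C_0\ge2$ with the following property. Let $N\ge2$ and $0<h\le(C_0m\ln N)^{-1/2}$. Let $x_1,\dots,x_N$ be point masses and let $a\in\R^N$ have $\|a\|_2=1$. Let $\xi$ and $\xi'$ each have independent coordinates, with $\xi_j,\xi_j'$ twins for every $j$. Put
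\[ Z=2+h^2\sum_j\E\xi_j^2,\qquad\vartheta^2=\sum_ja_j^2\E\xi_j^2,\qquad\varrho^2=h^4\sum_j\E\xi_j^4. \]
Then there are random pairs of distributions $(A,B)$ and $(A',B')$ such that:
\begin{enumerate}
\item the two laws of the algorithm's input are at total variation distance at most $0.05$;
\item with probability at least $0.95$, there is a $\delta$ with $|\delta|\le8\varrho$ such that
\[ \left|\frac{Z+\delta}{4h}\,\|A-B\|-\E\Big\|\sum_ja_j\xi_jx_j\Big\|\right|\le16\vartheta. \]
The same holds for $A',B',\xi'$, with the same $Z,\vartheta,\varrho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu^\pm=e_1+\sum_j(a_j\pm h\xi_j)^2x_j$. Let $A$ and $B$ be $\mu^+$ and $\mu^-$ normalized to total mass one. Define $A',B'$ from $\xi'$ in the same way.

(2) Put $Z_\xi=2+h^2\|\xi\|_2^2$. The mass of $\mu^\pm$ is $Z_\xi\pm2h\langle a,\xi\rangle$, so
\[ Z_\xi(A-B)=4h\sum_ja_j\xi_jx_j-2h\langle a,\xi\rangle(A+B), \]
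and $\|A+B\|\le2$. The variable $Z_\xi$ has mean $Z$ and variance at most $\varrho^2$. The variable $\langle a,\xi\rangle$ has mean zero and variance $\vartheta^2$. By the Efron--Stein inequality, $\|\sum_ja_j\xi_jx_j\|$ has variance at most $\vartheta^2$. Apply Chebyshev's inequality to each of the three, at eight standard deviations.

(1) Let $m'=200m$. Given $\xi$, draw independent Poisson counts with means $m'(a_j\pm h\xi_j)^2$, and two more with mean $m'$ for the terms $e_1$. Listing the corresponding elements in random order gives independent samples from $A$ and from $B$. Each list has expected length at least $200m$, so it is shorter than $m$ with probability at most $1/198$. Over both experiments this costs at most $4/198$ in total variation. The pairs of counts are independent across $j$, so it suffices to bound the total variation for each $j$ by $1/(40N)$.

Fix an event for the $j$th pair of counts, and let $f(z)$ be its probability when $\xi_j=z$. For complex $\lambda$ we have $\sum_k|e^{-\lambda}\lambda^k/k!|=e^{|\lambda|-\mathrm{Re}\,\lambda}$. For $\lambda=m'(a_j\pm hz)^2$, the exponent equals $2m'h^2(\mathrm{Im}\,z)^2$. Thus $f$ is entire and
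\[ |f(z)|\le\exp\big(4m'h^2(\mathrm{Im}\,z)^2\big). \]
Apply Lemma~\ref{l:strip} with $b=1/(8m'h^2)\ge C_0\ln N/1600$. It gives $|\E f(\xi_j)-\E f(\xi_j')|\le4(1+b)e^{-b/2}$, which is at most $1/(40N)$ when $C_0$ is large.
\end{proof}

\begin{lemma}\label{l:swap}
Let $\xi,\xi'$ be as in Lemma~\ref{l:hide}, with fourth moments bounded by an absolute constant. If $a\in\R^N$ has $K$ nonzero entries, then
\[ \left|\E\Big\|\sum_ja_j\xi_jx_j\Big\|-\E\Big\|\sum_ja_j\xi_j'x_j\Big\|\right|\le C\|a\|_2\big(\sqrt K+\sqrt{m\ln N}\big)\Est(m). \]
\end{lemma}
\begin{proof}
Assume $\|a\|_2=1$, and set $\xi_j=\xi_j'=0$ wherever $a_j=0$. Call the two expectations $V$ and $V'$. Apply Lemma~\ref{l:hide} with $h=\min\{K^{-1/2},(C_0m\ln N)^{-1/2}\}$. Then $2\le Z\le C$, $\vartheta\le C$ and $\varrho\le Ch$. All distances are at most $2$. Hence, with probability at least $0.95$, $\|A-B\|$ is within $Ch$ of $4hV/Z$, and similarly for the primed pair.

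Run an estimator with error $\epsilon$ on samples from $(A,B)$. Its output is within $\epsilon+Ch$ of $4hV/Z$ with probability at least $\frac23-0.05$. By indistinguishability, it is within $\epsilon+Ch$ of $4hV'/Z$ with probability at least $\frac23-0.1$. These events intersect, so $|V-V'|\le C(\epsilon/h+1)$. Finally, $h\le m^{-1/2}\le C\Est(m)$ by Lemma~\ref{l:coin}.
\end{proof}

Let $Y$ have density $\frac2\pi(1+x^2)^{-2}$. It has variance $1$, tail $\Pr[|Y|>t]\le Ct^{-3}$, and characteristic function
\[ \psi(t)=(1+|t|)e^{-|t|}=1-t^2/2+O(|t|^3). \]
Let $P_k$ be the law of a variable that equals $2^kY$ with probability $4^{-k}$ and is zero otherwise. The next lemma passes from $P_1$ to $P_2$ by a bounded number of exchanges of twins.

\begin{lemma}\label{l:decomp}
Put $Q_\theta=(1-\theta)P_1+\theta P_2$. There is an absolute integer $T$ such that, for each $\theta\in\{0,\frac1T,\dots,\frac{T-1}T\}$, there are a random label, a number $b\ge0$ determined by the label, and variables $\xi,\xi'$ satisfying:
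\begin{enumerate}
\item $b\xi\sim Q_\theta$, $b\xi'\sim Q_{\theta+1/T}$, and $\E b^2\le C$;
\item given the label, $\xi$ and $\xi'$ are twins with fourth moments at most $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
The Fourier transform of $P_1-P_2$ is
\[ \Delta(t)=\tfrac14(\psi(2t)-1)-\tfrac1{16}(\psi(4t)-1). \]
It is even and smooth on $[0,\infty)$. The quadratic terms cancel, so it vanishes to third order at $0$. Define symmetric signed measures $W_i$ by
\[ \hat W_0=\Delta\cdot(1-\chi),\qquad\hat W_i(t)=\Delta(t)\big(\chi(2^{i-1}t)-\chi(2^it)\big)\quad(i\ge1). \]
Each $\hat W_i$ vanishes on $[-2^{-i},2^{-i}]$. In particular $W_i$ has total mass zero.

The function $\hat W_0+\frac3{16}$ is a Schwartz function, so $W_0$ is $-\frac3{16}\delta_0$ plus a Schwartz density $w_0$. For $i\ge1$, the function $u\mapsto\hat W_i(2^{-i}u)$ is supported in $1\le|u|\le4$, and it and its first eight derivatives are $O(8^{-i})$. Fourier inversion shows that $W_i$ has a density $w_i$. For all $i\ge0$ we obtain
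\[ |w_i(x)|\le C\,16^{-i}(1+2^{-i}|x|)^{-8}. \]
Summing separately over $2^i\le|x|$ and $2^i>|x|$ gives $\sum_i|w_i(x)|\le C(1+|x|)^{-4}$. The series $\sum_iW_i$ converges in total variation, and comparing Fourier transforms shows that its sum is $P_1-P_2$.

The positive and negative parts of $W_i$ have equal mass, at most $p_i:=C8^{-i}$. Add the same atom at $0$ to both, obtaining measures $V_i^\pm$ of mass exactly $p_i$ with $V_i^+-V_i^-=W_i$. Every $Q_\theta$ has an atom of mass at least $\frac34$ at $0$, and a density at least $c(1+|x|)^{-4}$. So for a large absolute $T$, the measure
\[ U=Q_\theta-\frac1T\sum_iV_i^+=Q_{\theta+1/T}-\frac1T\sum_iV_i^- \]
is nonnegative. It is also symmetric.

With probability $p_i/T$, choose label $i$, set $b=2^i$, and let $b\xi\sim V_i^+/p_i$ and $b\xi'\sim V_i^-/p_i$. These $\xi,\xi'$ are twins because $\hat W_i$ vanishes on $[-2^{-i},2^{-i}]$. The bound on $w_i$ bounds their fourth moments.

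With the remaining probability, draw $y$ from the normalization of $U$, use a separate label recording $b=|y|$, and let $\xi=\xi'$ be a uniform sign. The laws of $b\xi$ and $b\xi'$ are as required. Since $Q_\theta$ has variance $1$, we get $\E b^2\le1+\sum_i4^ip_i/T\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:master}]
We may assume $k\le\lceil\log_4N\rceil$, since beyond this value the right side only increases. Let $x_1,\dots,x_N$ attain $R(N)$. Put $\Lambda_l=\E\|\sum_jY_jx_j\|$, with the $Y_j$ drawn independently from $P_l$. By \eqref{e:jensen},
\[ \Lambda_1\ge c\sqrt N\,\Phi(N). \]

\emph{One step.} Let $d_1,\dots,d_N$ be independent, each equal to $2^{l-1}$ with probability $4^{1-l}$ and zero otherwise. Multiplication by $d_j$ takes $P_1$ to $P_l$ and $P_2$ to $P_{l+1}$.

For each $\theta$ in Lemma~\ref{l:decomp}, take $N$ independent copies of its construction. Condition on the labels and on the $d_j$, and apply Lemma~\ref{l:swap} with $a_j=d_jb_j$. We have $\E\|a\|_2^2\le CN$ and $\E K\le4^{1-l}N$. Averaging with Cauchy--Schwarz and summing over the $T$ values of $\theta$ gives
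\[ \Lambda_l-\Lambda_{l+1}\le C\sqrt N\big(2^{-l}\sqrt N+\sqrt{m\ln N}\big)\Est(m). \]
Consequently $\Lambda_1\le\Lambda_k+C\sqrt N\big(\sqrt N+k\sqrt{m\ln N}\big)\Est(m)$.

\emph{The last sum.} Let $M=\lceil N/4^k\rceil$, so that $4^kM\le5N$. For $Y_j\sim P_k$ write
\[ \sum_jY_jx_j=2^k\int_0^\infty\sum_{j:\,|Y_j|>2^kt}\mathrm{sign}(Y_j)\,x_j\;dt. \]
Let $K_t$ be the number of terms in the inner sum, so that $\E K_t\le M\Pr[|Y|>t]$. Given the absolute values, the signs are independent and uniform. By Lemma~\ref{l:R}, the inner sum then has expected norm at most $\Phi(M)(3\sqrt{K_t}+K_t/\sqrt M)$. Hence
\[ \Lambda_k\le4\cdot2^k\sqrt M\,\Phi(M)\int_0^\infty\sqrt{\Pr[|Y|>t]}\,dt\le C\sqrt N\,\Phi(M). \]
Combine the three bounds and divide by $\sqrt N$.
\end{proof}

\subsection{Upper Bounds (sufficient)}
Throughout, $z=A-B$.

\begin{proof}[Proof of Theorem~\ref{t:sym}]
Fix an integer $N\ge m$ and put $\Omega=\sqrt{N/m}$. We show that one batch achieves error
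\begin{equation}\label{e:symgoal}
CR(N)+e^{C\Omega^2}(\ln N)/\sqrt m
\end{equation}
with probability at least $0.9$. For large $m$, the theorem follows by taking $N=\lceil c\gamma m\ln m\rceil$ and using Lemma~\ref{l:R}. Bounded $m$ is covered by the choice of $C_\gamma$.

\emph{Two facts about symmetric norms.} Let $S_k(y)$ be the sum of the $k$ largest $|y_i|$. Sorting the dual vectors and summing by parts gives
\begin{equation}\label{e:kyfan}
\|y\|=\sup_{q\in\mathcal Q}\sum_{k=1}^nq_kS_k(y),
\end{equation}
where $\mathcal Q$ is a set of nonnegative vectors with $\sum_kq_k\le1$. Also,
\begin{equation}\label{e:small}
\|y\|_1\le1\ \text{ and }\ \|y\|_2^2\le1/N\qquad\text{imply}\qquad\|y\|\le CR(N).
\end{equation}
To prove \eqref{e:small}, first take the entries with $|y_i|\ge1/N$ and repeat $e_i$ exactly $\lceil N^2y_i^2\rceil$ times. This uses at most $2N$ points, so by \eqref{e:jensen} and Lemma~\ref{l:R} this part of $y$ has norm at most $2\sqrt3R(N)$. By \eqref{e:kyfan}, the rest has norm at most that of a vector with $\min\{n,N\}$ entries equal to $1/N$, which is at most $R(N)$.

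\emph{Smoothing and variance.} Let $\kappa$ be the probability density proportional to $(\sin(x/10)/x)^{10}$. It is entire, with $|\kappa(x+\ii y)|\le Ce^{|y|}(1+|x|)^{-10}$. By Cauchy's estimate, $|\kappa''(x)|\le C(1+|x|)^{-10}$ for real $x$. For a $\Gamma$-Lipschitz map $\varphi$ from $\R$ to a Euclidean space, put
\[ G(u,v)=\iint\varphi\Big(\frac{x^2-y^2}N\Big)\kappa(x-u)\kappa(y-v)\,dx\,dy. \]
This function is entire and even in each variable. The integral $\int\kappa(x-d)\,dx$ equals $1$ for all complex $d$, by analytic continuation. Subtracting $\varphi((u^2-v^2)/N)$ inside the integral therefore gives, for $u,v\ge0$ and complex $d,d'$,
\begin{equation}\label{e:growth}
\|G(u+d,v+d')-G(u,v)\|_2\le\frac{C\Gamma}N(1+u+v)\,e^{2|d|+2|d'|}.
\end{equation}
Thus $F(\lambda,\lambda')=G(\Omega\sqrt\lambda,\Omega\sqrt{\lambda'})$ is entire of exponential type, and Lemma~\ref{l:poisson} applies to each of its coordinates.

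Let $r^2=\max\{\lambda,1\}$ and $r'^2=\max\{\lambda',1\}$, and let $\zeta,\zeta'$ be independent standard complex Gaussians. By orthogonality of the monomials,
\[ \sum_{j+k\ge1}\frac{r^{2j}r'^{2k}}{j!\,k!}\|\partial_1^j\partial_2^kF(\lambda,\lambda')\|_2^2=\E\|F(\lambda+r\zeta,\lambda'+r'\zeta')-F(\lambda,\lambda')\|_2^2. \]
Choose the square root of $\lambda+r\zeta$ with nonnegative real part. Its distance $d$ from $\sqrt\lambda$ satisfies $d\max\{\sqrt\lambda,d\}\le r|\zeta|$, so $d\le1+|\zeta|$. By \eqref{e:growth}, the last display is at most $\Gamma^2m^{-2}(1+\lambda+\lambda')e^{C\Omega^2}$. The total variance of $\hat F$ is at most $\min\{1,\lambda+\lambda'\}$ times that display, hence at most $\Gamma^2m^{-2}(\lambda+\lambda')e^{C\Omega^2}$.

Put $u_i=\sqrt{NA_i}$ and $v_i=\sqrt{NB_i}$. Summing over $i$, we obtain an unbiased estimator of $\sum_iG(u_i,v_i)$ with total variance at most $\Gamma^2e^{C\Omega^2}/m$.

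\emph{All thresholds at once.} Let $G_t$ be the smoothing of $(|x|-t)_+$, and put
\[ H(t)=\sum_i\big(G_t(u_i,v_i)-G_t(0,0)\big). \]
Let $\mathcal T$ be the dyadic grid in $[0,2]$ with spacing in $(\frac1{2N},\frac1N]$. Give $\varphi$ one coordinate for each dyadic interval $I$ of this grid, and one for $I=[2,\infty)$, equal to the length of $I\cap[0,|x|]$. Then $\Gamma^2=O(\ln N)$. For $t\in\mathcal T$, the function $(|x|-t)_+$ is a sum of $O(\ln N)$ coordinates. By Cauchy--Schwarz and Markov's inequality, we get estimates satisfying, with probability at least $0.9$,
\[ \max_{t\in\mathcal T}|\hat H(t)-H(t)|\le\delta:=e^{C\Omega^2}(\ln N)/\sqrt m. \]

\emph{Bias.} Let $D(t)=\sum_i(|z_i|-t)_+$, so that $S_k(z)=\min_{t\ge0}(kt+D(t))$. Define the known function
\[ J(t)=N\iint\Big(\frac{1+x^2+y^2}N-t\Big)_+\frac{dx\,dy}{(1+|x|)^{10}(1+|y|)^{10}}. \]
Call $i$ \emph{light} if $u_i^2+v_i^2\le1$, and \emph{heavy} otherwise. Since $\sum_i(u_i^2+v_i^2)=2N$, there are at most $2N$ heavy indices.

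In the definition of $G$ we may replace $\kappa(x-u)$ by $\frac12(\kappa(x-u)+\kappa(x+u))$, and likewise for $v$. For $u\le1$, this average differs from $\kappa(x)$ by at most $Cu^2(1+|x|)^{-10}$. So for light $i$,
\[ |G_t(u_i,v_i)-G_t(0,0)|\le C(u_i^2+v_i^2)J(t)/N. \]
The same bound holds for $(|z_i|-t)_+$, which is at most $N|z_i|(1/N-t)_+$.

For heavy $i$, we have $G_t(u_i,v_i)=\E(|z_i+\eta_i|-t)_+$, where
\[ \eta_i=(2u_i\xi-2v_i\xi'+\xi^2-\xi'^2)/N \]
and $\xi,\xi'$ are independent with density $\kappa$. As $\E\eta_i=0$, this is at least $(|z_i|-t)_+$. For $\tau\ge0$ we also have $G_{t+\tau}(u_i,v_i)\le(|z_i|-t)_++\E(|\eta_i|-\tau)_+$. Finally, $0\le G_t(0,0)\le CJ(t)/N$. Summing these bounds, for an absolute $C_1$,
\begin{equation}\label{e:sandwich}
D(t)\le H(t)+C_1J(t),\qquad H(t+\tau)+C_1J(t+\tau)\le D(t)+U(\tau),
\end{equation}
where $U(\tau)=2C_1J(\tau)+\sum_{i\text{ heavy}}\E(|\eta_i|-\tau)_+$.

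By its definition, $U(\tau)=\int(x-\tau)_+\,d\nu(x)$ for a finite positive measure $\nu$ on $[0,\infty)$. For heavy $i$,
\[ \E|\eta_i|\le C(u_i^2+v_i^2)/N,\qquad\E\eta_i^2\le C(u_i^2+v_i^2)/N^2. \]
It follows that $\int x\,d\nu\le C$ and $\int x^2d\nu\le C/N$. Let $f$ be the decreasing rearrangement on $(0,\infty)$ of the function $x$ under $\nu$, and put $y_i=\int_{i-1}^if$ for $i\le n$. Then $\min_{\tau\ge0}(k\tau+U(\tau))=S_k(y)$. By Jensen's inequality and \eqref{e:small}, $\|y\|\le CR(N)$.

\emph{The estimator.} Put
\[ \hat S_k=\min\Big\{2,\ \min_{t\in\mathcal T}\big(kt+\hat H(t)+C_1J(t)\big)\Big\}, \]
and output $\sup_{q\in\mathcal Q}\sum_kq_k\hat S_k$. We claim that
\[ S_k(z)-\delta\le\hat S_k\le S_k(z)+S_k(y)+\min\{k/N,2\}+\delta. \]
The lower bound follows from \eqref{e:sandwich} and $S_k(z)\le2$. For the upper bound, take the minimizing $t$ for $z$ and the minimizing $\tau$ for $y$. If $t+\tau>2$, the right side exceeds $2$. Otherwise increase $\tau$ by at most $1/N$ so that $t+\tau\in\mathcal T$, and use \eqref{e:sandwich}.

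The quantity $\min\{k/N,2\}$ is $S_k$ of a vector with $\min\{n,2N\}$ entries equal to $1/N$, and this vector has norm at most $CR(N)$. Now \eqref{e:kyfan} gives \eqref{e:symgoal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lp}]
Put $\eta=2-p$ and $\beta=\frac1p-\frac12$, so that $3\beta\le\eta\le4\beta$.

For the lower bound, apply Theorem~\ref{t:master} with $N=n$ and $k=\lceil C'/\beta\rceil$ for a large absolute $C'$. Since $\Phi(n)=n^\beta$ and $\Phi(\lceil n/4^k\rceil)\le4^{-C'}n^\beta+1$, we obtain $n^\beta\le C+C\beta^{-1}\sqrt{m\ln n}\,\Est(m)$. Lemma~\ref{l:coin} completes the bound.

For the upper bound we analyze Algorithm~\ref{a:lp}, assuming only $m\ge cn\ln n$. A Chernoff bound and a union bound show that, with probability at least $0.95$, we have $w_i\ge A_i+B_i$ for all $i$ and $\sum_iw_i\le C$. Condition on such $w$, and write $d=\|z\|_p$.

The statistic $T$ is the estimator from Lemma~\ref{l:poisson} for $\sum_i\varphi_i(z_i)$, where
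\[ \varphi_i(x)=c_p\int_0^{\Omega_i}(1-\cos\omega x)\,\omega^{-1-p}d\omega. \]
Since $1-\cos\omega\ge\omega^2/3$ on $[0,1]$, we have $c_p\le3\eta$.

\emph{Bias.} From $1-\cos y\le\min\{2,|y|\}$ we get
\[ 0\le|x|^p-\varphi_i(x)\le C\eta\,\Omega_i^{-p}\min\{1,|x|\Omega_i\}\le C\eta|x|^{p-1}/\Omega_i. \]
By H\"older's inequality the bias is at most $C\eta d^{p-1}r$, where $r=(\sum_i\Omega_i^{-p})^{1/p}$. At most $C\sqrt n$ indices have $w_i>n^{-1/2}$, so H\"older's inequality also gives
\[ r\le Cm^{-1/2}\big(n^\beta/\sqrt{\ln n}+n^{\beta/2}\big). \]
If $n^{\beta/2}\ge\sqrt{\ln n}$, the first term dominates. Otherwise $\beta<\ln\ln n/\ln n$, and $\eta n^{\beta/2}\le C$. In both cases $\eta r$ is within the claimed bound.

\emph{Variance.} Differentiating under the integral gives
\[ |\varphi_i'(x)|\le c_p\int_0^\infty\min\{1,\omega|x|\}\,\omega^{-p}d\omega\le C|x|^{p-1}, \]
and $|\varphi_i^{(k)}(x)|\le c_p\Omega_i^{k-p}/(k-p)\le3\Omega_i^{k-p}$ for $k\ge2$. By Lemma~\ref{l:poisson},
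\[ \Var T\le\sum_i\sum_{k\ge1}\frac{(w_i/m)^k}{k!}\varphi_i^{(k)}(z_i)^2\le\frac{Cd^{2p-2}}m+C\sum_i\Big(\frac{w_i}m\Big)^pe^{b_i}\le\frac{Cd^{2p-2}}m+\frac C{m^p}. \]
The last step uses $e^{b_i}\le Cw_i^{-1/5}$ and $p-\frac15\ge1$.

With probability at least $0.95$, therefore, $|T-d^p|\le d^{p-1}\delta+\delta^p$, where $\delta=C(\eta r+m^{-1/2})$. For $x\ge0$ we have $|x^p-d^p|\ge|x-d|\max\{d,|x-d|\}^{p-1}$. Hence the output is within $2\delta$ of $d$.
\end{proof}

\section{Tolerant Testing}
\subsection{Lower Bounds (necessary)}
To obtain the constant $2$, we must avoid losing constant factors in $\alpha$. We therefore use the Gaussian profile
\[ \Psi(N)=\max_{x_1,\dots,x_N}\ \max_{\|a\|_2=1}\E\Big\|\sum_{j=1}^Na_jg_jx_j\Big\|. \]
It is nondecreasing, $\Psi(1)\le1$, and $\Psi(N)\ge\sqrt{2/\pi}\,\Phi(N)$ by \eqref{e:jensen}.

Splitting a sum into blocks gives $\Psi(K)^2\le\lceil K/M\rceil\Psi(M)^2$. Suppose that a random vector $d$ is independent of the $g_j$ and has $K$ nonzero entries. Then Cauchy--Schwarz gives
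\begin{equation}\label{e:sparse}
\E\Big\|\sum_jd_jg_jx_j\Big\|\le\Psi(M)\sqrt{1+\E K/M}\,\sqrt{\E\|d\|_2^2}.
\end{equation}
By \eqref{e:jensen}, the same holds with signs in place of the $g_j$, at the cost of a factor $\sqrt{\pi/2}$.

Fix $L\ge3$. Put $\alpha'=\alpha e^{1/\ln L}$ and $s=c_0/\ln L$, where $c_0\le\frac12$ is a small absolute constant.

\begin{lemma}\label{l:ratio}
Let $1\le M\le N\le L$ and $t\ge1/s$. If $\Psi(M)\le t$ and $\Psi(N)\ge\alpha't$, then
\[ \Tol_\alpha(m)\ge c\,\alpha't\,\min\left\{\frac1{\sqrt N},\ \sqrt{\frac M{Nm\ln^4L}}\right\}. \]
\end{lemma}
\begin{proof}
We first construct a dense and a sparse variable that are twins. Let
\[ r(u)=u^2/2-(1-e^{-s^2u^2/2})/s^2. \]
On $[-2,2]$, the function $r$ and its first eight derivatives are $O(s^2)$. So the even real function $w$ with $\hat w=-r\chi$ satisfies $|w(x)|\le Cs^2(1+|x|)^{-8}$. Since $r(0)=0$, we have $\int(1-\cos ux)\,w(x)\,dx=r(u)$ for $|u|\le1$.

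Put $\rho=sM/N$ and $v=\rho s^2$. Let $P$ be Poisson with mean $\rho$. Let $J^\pm$ be compound Poisson variables with jump intensities $vw_\pm(x)\,dx$, where $w_\pm$ are the positive and negative parts of $w$. With all variables independent and $g$ standard Gaussian, set
\[ \xi=\sqrt v\,g+J^-,\qquad\xi'=s\sqrt P\,g+J^+. \]
The negative logarithms of their characteristic functions are
\[ \frac{vu^2}2+v\int(1-\cos ux)\,w_-\,dx\qquad\text{and}\qquad\frac v{s^2}\big(1-e^{-s^2u^2/2}\big)+v\int(1-\cos ux)\,w_+\,dx. \]
These agree on $[-1,1]$, so $\xi$ and $\xi'$ are twins. The probability that $J^\pm\ne0$, its variance, and its fourth cumulant are all at most $Cvs^2$. As $v\le s^2$, it follows that $\E\xi^2\le Cv$ and $\E\xi^4\le Cvs^2$.

Let $a$ and $x_1,\dots,x_N$ attain $\Psi(N)$, and take independent copies $\xi_j$ and $\xi_j'$. Jensen's inequality gives
\[ \E\Big\|\sum_ja_j\xi_jx_j\Big\|\ge\sqrt v\,\alpha't. \]
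For $\xi'$, apply \eqref{e:sparse} to each summand. The vector $(a_js\sqrt{P_j})_j$ has mean squared length $v$ and expected support size at most $sM$. The vector $(a_j|J_j^+|)_j$ has mean squared length at most $Cvs^2$ and expected support size at most $CM$. Hence
\[ \E\Big\|\sum_ja_j\xi_j'x_j\Big\|\le(1+Cs)\sqrt v\,t. \]

We have $N\ge2$, because $\Psi(N)\ge2$. Apply Lemma~\ref{l:hide} with $h=\min\{(Nv)^{-1/2},(C_0m\ln L)^{-1/2}\}$. Then $2\le Z\le C$, $\varrho\le Cs$, and $\vartheta\le C\sqrt v\le Cs\sqrt v\,t$. So each of the inequalities
\[ \|A-B\|\ge\epsilon:=(1-Cs)\frac{4h\sqrt v}Z\,\alpha't,\qquad\|A'-B'\|\le(1+Cs)\frac{4h\sqrt v}Z\,t \]
holds with probability at least $0.95$. The constants $C$ here do not depend on $c_0$. Choose $c_0$ so that $Cs\le\frac12$ and $(1+Cs)/(1-Cs)\le e^{1/\ln L}$. The second bound is then at most $\epsilon/\alpha$.

A tester at distance $\epsilon$ would distinguish the two experiments with advantage at least $\frac13-0.1$, contrary to Lemma~\ref{l:hide}. By Lemma~\ref{l:coin}, $\Tol_\alpha(m)\ge\epsilon$. Substituting $h$ and $v=s^3M/N$ proves the lemma.
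\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tol}]
Put $a=\ln\alpha'$ and $S=\sqrt{a\ln L}\le\sqrt{\ln\alpha\ln L}+1$. The hypothesis implies
\begin{equation}\label{e:budget}
m\ln^4L\le Le^{-2S}.
\end{equation}
It suffices to show that $\Tol_\alpha(m)\ge c\Psi(L)/\sqrt L$. If $\Psi(L)e^{-S}<1/s$, this follows from \eqref{e:budget} and Lemma~\ref{l:coin}. So assume $\Psi(L)e^{-S}\ge1/s$.

By \eqref{e:budget} we have $S\le\ln L$, hence $a\le S$ and $J:=\lfloor S/a\rfloor\ge1$. For $0\le j\le J$, put $t_j=\Psi(L)e^{-ja}\ge1/s$, and let $N_j$ be the least $N$ with $\Psi(N)\ge t_j$. Then $L\ge N_0\ge\dots\ge N_J\ge2$. Writing $S=a(J+f)$ with $0\le f<1$,
\[ \sum_{j<J}2(S-ja)=a(J^2+2Jf+J)\ge a(J+f)^2=\ln L\ge\sum_{j<J}\ln\frac{N_j}{N_{j+1}}. \]
So some $j<J$ satisfies $\ln(N_j/N_{j+1})\le2(S-ja)$. Take the first such $j$. Apply Lemma~\ref{l:ratio} with $N=N_j$, $M=N_{j+1}-1\ge N_{j+1}/2$ and $t=t_{j+1}$, so that $\alpha't=t_j$.

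For the second term of the minimum, the choice of $j$ and \eqref{e:budget} give
\[ t_j\sqrt{\frac M{Nm\ln^4L}}\ge\frac{\Psi(L)e^{-S}}{\sqrt{2m\ln^4L}}\ge\frac{\Psi(L)}{\sqrt{2L}}. \]
For the first term we need $t_j/\sqrt{N_j}\ge\Psi(L)/\sqrt L$. This is clear when $j=0$. When $j\ge1$, the index $0$ was not chosen, so $N_j\le N_1\le Le^{-2S}$, while $t_j\ge\Psi(L)e^{-S}$.
\end{proof}

\subsection{Upper Bounds (sufficient)}
\begin{proof}[Proof of Theorem~\ref{t:orlicz}]
Constants in this proof may depend on $\alpha$ and $\gamma$. Fix $a$ with $(1-\gamma/2)^2\ln\alpha<a<\ln\alpha$. Choose $Q\ge\max\{1,16a\}$ large and $0<\tau<\frac13$ small, so that $\kappa=2\sqrt{a/Q}\le\frac12$ satisfies
\begin{equation}\label{e:gap}
\alpha^{\kappa-2}<4^{-\kappa}e^{-2a}(1-3\tau).
\end{equation}

\emph{The norm.} Put $f(x)=1$ for $x\ge1$, and
\[ f(x)=\exp\Big(2\sqrt a\big(\sqrt u-\sqrt Q\big)\Big),\qquad u=Q+\ln(1/x^2),\qquad\text{for }0<x\le1. \]
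Let $\varphi(x)=x^2f(x)$ and $\varphi(0)=0$. The function $f$ is nonincreasing, and $f(bx)\ge b^{-\kappa}f(x)$ for $b\ge1$.

On $(0,1)$, the function $\pi=x\varphi'/\varphi$ equals $2-2\sqrt{a/u}$. Therefore
\[ x^2\varphi''/\varphi=\pi^2-\pi+x\pi'\ge(2-\kappa)(1-\kappa)-\kappa>0. \]
At $1$ the derivative of $\varphi$ jumps upward, so $\varphi$ is convex. Thus
\[ \|z\|=\inf\Big\{t>0:\sum_i\varphi(|z_i|/t)\le1\Big\} \]
is a symmetric norm with $\|e_i\|=1$. The function $f$ was chosen to satisfy
\begin{equation}\label{e:slow}
f\big(\sqrt{\varphi(x)}\big)\ge e^{-2a}f(x)\qquad(0<x\le1).
\end{equation}
This holds because $Q+\ln(1/\varphi(x))=u-2\sqrt a(\sqrt u-\sqrt Q)\ge(\sqrt u-\sqrt a)^2$.

Take $n=\lfloor m/\ln^2m\rfloor$. The norm $t$ of the all-ones vector satisfies $t^2=nf(1/t)\ge n$, and hence $t^2\ge nf(n^{-1/2})$. So $\Phi(n)\ge ce^{\sqrt{a\ln n}}$. By Theorem~\ref{t:learn} and Lemma~\ref{l:R},
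\[ \Lrn(L)\ge ce^{\sqrt{a\ln n}}/\sqrt L. \]
By the choice of $a$, the value $\epsilon=(\ln m)/\sqrt m$ is $o(\Lrn(L))$. It remains to test at this $\epsilon$.

\emph{The tester.} Put $y=(A-B)/\epsilon$, $w_i=A_i+B_i+1/n$ and $s_i=\sqrt{\tau w_i}$, so that $\sum_is_i^2=3\tau$. From one batch compute
\[ \hat y_i=\frac{X_i-X_i'}{m\epsilon},\qquad\hat w_i=\frac{X_i+X_i'}m+\frac1n,\qquad b_i=|\hat y_i|+\sqrt{2\tau\hat w_i}. \]
From two more batches obtain independent copies $Y_i,Y_i'$ of $\hat y_i$. Output ``far'' if $T=\sum_if(b_i)Y_iY_i'$ exceeds the midpoint of the two sides of \eqref{e:gap}.

We have $mw_i\ge\ln^2m$. By Bernstein's inequality, with probability $1-o(1)$ every $\hat w_i$ is within a factor $2$ of $w_i$, and $|\hat y_i-y_i|\le C\sqrt{w_i/\ln m}\le s_i$. Then
\[ \max\{|y_i|,s_i\}\le b_i\le4\max\{|y_i|,s_i\}. \]
Condition on such a first batch, and let $\mu=\E T=\sum_if(b_i)y_i^2$.

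If $\|y\|\le1/\alpha$, then
\[ \mu\le\sum_i\varphi(|y_i|)\le\alpha^{\kappa-2}\sum_i\varphi(\alpha|y_i|)\le\alpha^{\kappa-2}. \]

If $\|y\|\ge1$, then $\sum_i\varphi(|y_i|)\ge1$. Indices with $\varphi(|y_i|)\le s_i^2$ contribute at most $3\tau$ to this sum. Every other index satisfies $f(\max\{|y_i|,s_i\})\ge e^{-2a}f(|y_i|)$. This is immediate if $|y_i|\ge s_i$, and otherwise it follows from \eqref{e:slow}, since $s_i<\sqrt{\varphi(|y_i|)}$. Hence $\mu\ge4^{-\kappa}e^{-2a}(1-3\tau)$.

Finally, $v_i:=\Var Y_i\le\theta s_i^2$, where $\theta=1/(\tau\ln^2m)$. By convexity, $f(b_i)v_i\le\theta\varphi(s_i)\le\theta s_i\le\theta$. Therefore
\[ \Var T=\sum_if(b_i)^2(2y_i^2v_i+v_i^2)\le2\theta\mu+\theta^2. \]
The gap in \eqref{e:gap} is fixed and $\theta\to0$. By Chebyshev's inequality, the tester is correct in both cases with probability $1-o(1)$.
\end{proof}

\end{document}
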